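# Comparing Non-Ground Answers at Infinity in Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A productive SLD-derivation computes an infinite term. Komendantskaya and Li allow this term to contain variables, and then even a one-clause loop may compute an irregular term with infinitely many shared variables. We ask whether two such answers can be compared. We consider non-failing derivations whose choice of clauses is described by a finite graph.

We prove that it is decidable whether one answer is an instance, or a variant, of another, provided that each derivation has linear clause heads or is *local*. Locality means that unification only needs to compare function symbols introduced at bounded distance in the derivation. It holds when the goal and all clause bodies are linear, for programs in the style of attribute grammars, and for any cycle of binary clauses run on a linear goal. The procedure also covers the loops that co-S-resolution detects in binary programs. It reduces the question to equivalence of deterministic pushdown automata, and takes polynomial time for explicitly given decircularized substitutions. Unification of the same answers is undecidable. So is the variant problem, once a single clause may be run on a non-linear goal.

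## 1 Motivation

A non-terminating logic program can still have a result. If the partial answers of a fair SLD-derivation converge to an infinite term, that term is said to be *computed at infinity* (Lloyd 1987). Coinductive logic programming, or CoLP, tries to obtain it in finite time, by unifying a subgoal with one of its ancestors without the occurs check (Gupta et al. 2007). The resulting *circular answer* is a regular term, that is, a term with finitely many distinct subterms.

Komendantskaya and Li (2017) studied when such a loop witnesses a productive computation. They proposed co-S-resolution, whose *restricted loop detection* also requires the ancestor to be an instance of the subgoal. In doing so, they extended computation at infinity from ground terms to terms with variables. Non-ground answers are informative, because one such answer describes the behaviour of a stream program on all data.

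**Example 1.1 (A server).** Their running example is the clause

`resource([get(X)|In], [X|L]) ← resource(In, L)`

For the goal `resource(A,B)` it computes at infinity

`resource([get(X1), get(X2), …], [X1, X2, …])`.

This term says that each item is read once, in order. The circular answer, `resource([get(X), get(X), …], [X, X, …])`, only describes a constant input.

**Example 1.2 (Two more servers).** Replace that clause by one of the following:

(a) `resource([get(X), get(Y)|In], [X, Y|L]) ← resource(In, L)`

(b) `resource([get(X), get(X)|In], [X|L]) ← resource(In, L)`

In both cases restricted loop detection succeeds after one step. Server (a) computes the same term as the original up to renaming, but its circular answer is different. Server (b) reads every item twice, but its circular answer is that of the original.

Circular answers therefore do not tell us whether two loops compute the same term. Theorem 5.1 of Komendantskaya and Li calls the computed term a variant of the circular answer. This cannot hold in the sense of renaming, since a regular term has only finitely many variables. Their proof passes from one term to the other by *decircularization*, which unfolds a circular substitution with fresh variables in each round. The terms obtained in this way lie outside the scope of the usual algorithms for regular terms.

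## 2 Results of This Paper by Means of an Example

Consider a server that reports its history at each step:

`log(Past, [X|In], [Past|Out]) ← log([X|Past], In, Out)`

The goal `log([],A,B)` computes

$$t=\mathtt{log}\big([\,],\ [X_1,X_2,X_3,\dots],\ [\,[\,],[X_1],[X_2,X_1],\dots]\big).$$

Suppose that another program computes $s$, and we want to know whether $s$ is an instance of $t$. A direct approach meets two obstacles.

*Obstacle 1. Function symbols.* Every function symbol of $t$ must occur at the same position in $s$. The labelled positions of $t$ form a deterministic context-free language, and inclusion between such languages is undecidable in general.

*Obstacle 2. Variables.* All occurrences of a variable of $t$ must face equal subterms of $s$. There are infinitely many variables, and the occurrences of $X_1$ alone form a non-regular set.

*Our question is: given two finitely described infinite derivations, can we decide whether the answer of one is an instance, or a variant, of the answer of the other?*

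The two obstacles disappear when they are treated together. Let $x_n$ be the elements of the second argument of $s$, and $h_n$ those of the third. It suffices to check the outer list structure, the first argument, and the equations $h_0=[\,]$ and $h_{n+1}=[x_{n+1}\mid h_n]$. These conditions prescribe function symbols on a regular set of positions, and equate subterms at pairs of positions that a finite transducer can list. We show that such a description exists for every term generated by a pushdown automaton whose configurations name the variables.

The paper establishes two results.

*(1) The answer of a consistent regular derivation that is head-linear or local is generated by such an automaton, which can be computed* (Theorem 4.1).

*(2) Matching between terms generated by such automata is decidable* (Theorem 5.1).

Equality of ground algebraic trees is decidable by the theorems of Courcelle (1983) and Sénizergues (2001). Our results extend this to matching, and to terms with infinitely many shared variables whose names are not given in advance. To our knowledge, no decision procedure for this setting was known.

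Section 3 defines regular derivations and their answers. Section 4 constructs the automata. Section 5 gives the decision procedure and its limits, and Section 6 concludes. The longer proofs are in Appendix A.

## 3 Background: Regular Derivations and Their Answers

Terms are finite or infinite trees over a finite signature and a set of variables. Predicates count as function symbols. Positions are words of positive integers. We write $t(u)$ for the label of $t$ at $u$, and $t/u$ for the subterm there. The *shape* of $t$ is the language

$$\mathrm{sh}(t)=\{uf \mid t(u)=f \text{ is a function symbol}\}.$$

Substitutions may bind infinitely many variables, to possibly infinite terms. We write $t\preceq s$ if $s=\sigma(t)$ for some $\sigma$. Deciding this relation is *matching*. Terms are *variants* if $t\preceq s\preceq t$, or equivalently if they differ by a bijection between their variables.

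A term or clause body is *linear* if no variable occurs in it twice. A clause is *binary* if it has exactly one body atom, and a program is binary if it consists of binary clauses and facts. Following Komendantskaya and Li, a clause is *universal* if all its variables occur in its head. A program is *observationally productive* if it has no infinite derivation that uses matching alone.

**Definition 3.1 (Regular derivation).** A *regular derivation* $D$ has a finite set of states, all reachable from a root state. Each state $q$ has a clause $H_q\leftarrow B_{q,1},\dots,B_{q,m}$ and successor states $q\cdot1,\dots,q\cdot m$.

Unfolding this graph gives a tree of *addresses*. The address $\epsilon$ has the root state, and if $w$ has state $q$ then $wi$ has state $q\cdot i$. Each address $w$ carries a fresh copy $H^w\leftarrow B^w_1,\dots,B^w_m$ of the clause of its state. The *equations* of $D$ are $B^w_i=H^{wi}$. We call $D$ *consistent* if they have a solution in finite or infinite terms.

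A goal is represented as the body of the root clause. The root head is the term whose instantiation we observe, so an atomic goal $A$ gives the root clause $A\leftarrow A$. Every CoLP refutation yields a consistent regular derivation: send each looping subgoal to the state of its ancestor, and use the circular unifier at every address.

The *nodes* at address $w$ are the variables of its clause copy and the occurrences of non-variable subterms in that copy. The latter are *constructor nodes*, and have a label and children. The *closure* $\approx$ is the least equivalence on nodes that contains the *initial pairs* $(B_i^w,H^{wi})$ and obeys the following rule.

> **Decomposition.** If two related constructor nodes have the same label, then their corresponding children are related.

Related nodes have the same value in every solution. In a consistent derivation, related constructor nodes therefore have the same label.

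**Definition 3.2 (Answer).** Let $D$ be consistent. A class of $\approx$ that contains a constructor node with label $f$ denotes $f(t_1,\dots,t_n)$, where $t_j$ is denoted by the class of its $j$-th child. The remaining classes denote distinct variables. The *answer* $\mathrm{ans}(D)$ is the term denoted by the class of $H^\epsilon$.

**Lemma 3.1 (Answers and computations at infinity).**

1. For consistent $D$, we have $\mathrm{ans}(D)\preceq s$ iff some solution of the equations maps $H^\epsilon$ to $s$.
2. If a fair, non-failing SLD-derivation chooses its clauses according to $D$, then $D$ is consistent. Any term that it computes at infinity is a variant of $\mathrm{ans}(D)$.

*Proof.* (1) Mapping each variable to the term denoted by its class gives a solution, and so does every instance of this map. Conversely, a solution is constant on classes. It is therefore an instance of this map, given by its values on the classes without constructor nodes.

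(2) After $n$ steps, the partial answer is a variant of the term read from the closure of the equations used so far. By fairness, these closures increase to $\approx$. None of them relates different labels, so the construction in Definition 3.2 yields a solution.

The presence of a function symbol at a position of $\mathrm{ans}(D)$ depends on finitely many pairs of $\approx$. So does the equality of the variables at two of its variable positions. Each such fact thus holds in $\mathrm{ans}(D)$ iff it holds in all sufficiently late partial answers. ∎

## 4 Answers as Pushdown Terms

**Definition 4.1 (Term automaton).** A *term automaton* has a finite set $P$ of states, a finite stack alphabet and an initial state. It starts with an empty stack. Each state is of one of four kinds.

- A *symbol state* has a label $f$ of some arity $n$, and $n$ moves. The $j$-th move reads the letter $j$ and changes only the state.
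- A *push state* has one silent move, which pushes a symbol and changes the state.
- A *pop state* silently removes the top symbol and moves to a state determined by it.
- A *variable state* has no moves.

No reachable configuration may pop the empty stack or start an infinite sequence of silent moves.

Each reachable configuration $c$ denotes a term $t_c$. In a symbol state, $t_c=f(t_{c_1},\dots,t_{c_n})$, where the $c_j$ are the successors of $c$. Silent moves preserve the term. In a variable state, $t_c$ is a variable whose name is the whole configuration $c$.

The term of the initial configuration is a *pushdown term*. The automaton is a *counter automaton* if its stack is always a prefix of $\bot III\cdots$, for two fixed symbols $\bot$ and $I$.

Regular terms need no stack. Pushdown terms are effectively closed under *assembly*: substituting subterms of one pushdown term for the variables of a finite term gives a pushdown term. For this, add states that spell out the finite term and then set up the configurations of the chosen subterms.

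**Definition 4.2 (Head-linear and local derivations).** A regular derivation is *head-linear* if $H^w$ is linear for every $w\ne\epsilon$.

For $k\ge1$, two nodes are *$k$-close* if their addresses are at distance at most $k$ in the tree. Define $\approx_k$ like $\approx$, but apply decomposition only to $k$-close constructor nodes. The derivation is *local* if $\approx_k$ equals $\approx$ for some $k$.

Transitivity is not restricted in $\approx_k$, so a local derivation may pass data over any distance. The next proposition gives two syntactic sufficient conditions.

**Proposition 4.1 (Criteria for locality).** A consistent regular derivation is local in each of the following cases.

1. Every state either has a linear body or lies on a cycle of states with binary clauses.
2. It is *directed*: the argument places of each predicate can be divided into inputs and outputs so that, in every clause copy, the inputs of the head and the outputs of the body atoms are pairwise distinct variables. The head at $\epsilon$ is exempt.

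*Proof Sketch.* A linear body never merges two classes of the derivations below it. On a binary cycle, the relations $\approx_k$ form an ascending chain that must stabilise. In a directed derivation, only atoms are ever decomposed. See Appendix A.2. ∎

Case 1 includes any cycle of binary clauses run on a linear goal, and thus all the examples above. Case 2 allows branching and copying together, as in

`tree(P, node(X,P,L,R)) ← tree([X|P], L), tree([X|P], R)`.

Neither case requires universality or observational productivity.

**Theorem 4.1 (Answers are pushdown terms).** Given a consistent regular derivation that is head-linear or local, one can compute a term automaton for its answer. The bound $k$ need not be supplied.

*Proof Sketch.* In the local case, $\approx$ is definable in monadic second-order logic on the address tree, and the automaton keeps an address on its stack. In the head-linear case, the goal variables receive linear terms with regular shapes. See Appendix A.3. ∎

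We now return to the loops of co-S-resolution. Call a regular derivation a *decircularization* if it consists of a root clause $H\leftarrow a(\bar X)$ and a repeating clause $a(\bar s)\leftarrow a(\bar Y)$, where $\bar X$ and $\bar Y$ are lists of distinct variables. It unfolds the circular substitution $\bar Y\mapsto\bar s$ with fresh variables in each round.

**Proposition 4.2 (Restricted loops).**

1. Suppose restricted loop detection succeeds for a binary program and an atomic goal. Then the clauses of the loop can be repeated forever by SLD-resolution. One can compute a decircularization whose answer is a variant of the answer of that derivation.
2. A counter automaton for the answer of a decircularization can be computed in polynomial time.

The proof is in Appendix A.4.

## 5 Matching at Infinity

A *run* of a term automaton is a finite sequence of moves from its initial configuration. It is *$h$-shallow* if the stack height is never more than $h$ below a height reached earlier.

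**Lemma 5.1 (Shallow runs).** Every reachable configuration is the end of a $|P|^2$-shallow run.

*Proof.* Take a shortest run to the configuration. An *excursion* is a segment from a push to the pop that removes the pushed symbol. It neither inspects nor changes the stack beneath that symbol. If two nested excursions had the same first and last states, the inner one could replace the outer one and shorten the run. So at most $|P|^2$ excursions are nested.

If the height falls $d$ below an earlier height, then $d$ nested excursions were in progress at that earlier moment. Hence $d\le|P|^2$. ∎

A relation on words is *rational* if a finite transducer recognises it. The next lemma generalises the observation of Section 2.

**Lemma 5.2 (Rational description of instances).** From a term automaton for $t$ one can compute a regular language $K$ and a rational relation $\rho$ with the following property. For every term $s$, we have $t\preceq s$ iff

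(i) $K\subseteq\mathrm{sh}(s)$, and

(ii) $s/x=s/y$ for all $(x,y)\in\rho$.

Condition (i) ensures that the words $x,y$ in (ii) are positions of $s$. For counter automata the computation takes polynomial time.

*Proof.* Let $h=|P|^2+1$, and let $S$ be the set of $h$-shallow runs, viewed as words over the finite set of moves. For a run $r$, let $\pi(r)$ be the position that it reads and $e(r)$ its last configuration.

A finite transducer recognises $S$ and computes $e$ on it. It stores the state and a buffer holding at most $h$ top stack symbols. A push onto a full buffer outputs the lowest buffered symbol, and a pop from an empty buffer rejects. At the end it outputs the buffer and the state. For a counter automaton there are only $O(h)$ possible buffers. Define

$$K=\{\pi(r)f\mid r\in S\text{ ends in a symbol state labelled }f\},$$

$$\rho=\{(\pi(r),\pi(r'))\mid r,r'\in S,\ e(r)=e(r')\}.$$

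The map $\pi$ is a morphism, and rational relations are closed under inverse and composition. So $K$ is regular and $\rho$ is rational, and both are obtained from the transducer in polynomial time. Since $S$ is prefix-closed, (i) makes $\pi(r)$ a position of $s$ for every $r\in S$.

We have $t/\pi(r)=t_{e(r)}$. Thus $t$ satisfies (i) and (ii), and so does every instance of $t$.

Conversely, let $s$ satisfy (i) and (ii). For a reachable configuration $c$, put $s_c=s/\pi(r)$, where $r\in S$ ends in $c$. By (ii), the choice of $r$ does not matter. By Lemma 5.1 we may choose $r$ to be $(h-1)$-shallow, and then every extension of $r$ by one move is still in $S$. It follows that silent moves preserve $s_c$, and by (i) that $s_c=f(s_{c_1},\dots,s_{c_n})$ in symbol states.

Let $\sigma$ map each variable $c$ to $s_c$. The families $\sigma(t_c)$ and $s_c$ agree in variable states and satisfy the same equations in the other states. Since all silent sequences are finite, induction on depth shows that they are equal. At the initial configuration this gives $\sigma(t)=s$. ∎

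Our main result follows by testing these two conditions.

**Theorem 5.1 (Decidability of matching).** Given term automata for $t$ and $s$, it is decidable whether $t\preceq s$, and hence whether $t$ and $s$ are variants. For counter automata, both problems are decidable in polynomial time.

*Proof Sketch.* Condition (i) is the inclusion of a regular language in a deterministic context-free one. For (ii), two deterministic pushdown automata read the same path of the transducer for $\rho$. One follows its first component through $s$, and the other follows its second. Condition (ii) says that these automata are equivalent. See Appendix A.5. ∎

Combining this with Section 4 answers the question of Section 2.

**Corollary 5.1 (Comparing answers).** Matching and the variant relation are decidable between any two terms of the following kinds:

- answers of consistent regular derivations that are head-linear or local;
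- answers obtained by repeating a restricted loop in a binary program, from an atomic goal;
- regular terms, including circular answers.

Between the answers of two explicitly given decircularizations, both are decidable in polynomial time.

On the left of $\preceq$ we can admit more derivations.

**Corollary 5.2 (Arbitrary goals on the left).** Let $D$ be a consistent regular derivation of a universal binary program from any conjunctive goal, with all goal variables occurring in the root head. For every pushdown term $s$, it is decidable whether $\mathrm{ans}(D)\preceq s$.

*Proof.* First test $H^\epsilon\preceq s$. If this holds, universality implies that the matcher $\sigma$ is determined on all variables of the clause. By Lemma 3.1, it remains to test that each $\sigma(B^\epsilon_i)$ is an instance of the answer of the derivation rooted at $i$. The terms $\sigma(B^\epsilon_i)$ are pushdown terms, by assembly.

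Repeat this step along each branch until it ends or reaches a cycle. A derivation rooted on that cycle is local by Proposition 4.1, so Theorems 4.1 and 5.1 apply. ∎

The last proposition marks the limits of these results.

**Proposition 5.1 (Limits).**

1. The variant problem for answers of directed derivations is at least as hard as equivalence of deterministic pushdown automata.
2. It is undecidable whether the answer of a decircularization has a common instance with a given finite term.
3. It is $\Pi^0_2$-hard to decide whether the term that one binary clause computes at infinity from a non-linear goal is a variant of a given regular ground term.

Parts 2 and 3 hold for universal, observationally productive clauses with linear bodies.

The proof, in Appendix A.6, adapts known encodings. Part 3 shows that Corollary 5.2 fails when the two sides are exchanged.

## 6 Conclusions, Discussion, Related and Future Work

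**Conclusions.** For consistent regular derivations that are head-linear or local, the answer at infinity has an exact finite representation, including the sharing of its variables. Matching and the variant relation are decidable on this representation, while unification is not. Structural resolution treats matching and unification as different kinds of step. On these infinite answers, they also differ in decidability.

**Discussion.** Our automata reuse a variable whenever they return to its configuration, and this is what makes Lemma 5.2 true. If each occurrence received a new variable, matching would become inclusion of shapes.

Consistency is an assumption of the procedure. It holds whenever the SLD-derivation exists or the derivation comes from a CoLP refutation. Outside the syntactic cases, locality is only semi-decided. We do not cover non-regular derivations, such as the usual one for the Fibonacci stream, or arbitrary conjunctions of restricted loops on the right of $\preceq$. The polynomial bound does not include the conversion in Proposition 4.2(1).

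**Related Work.** The closest work in logic programming is that of Devienne (1990). His weighted graphs describe the unfolding of one binary clause by trees with indexed variables, and decide halting for linear goals. The single-cycle case of Section 4 is close to that analysis. Primal grammars (Hermann and Galbavý 1997) and schematic unification (Cerna 2023) concern unification for finitely described families of terms. Cerna also treats infinitely many indexed variables, with an algorithm that is complete for a restricted class.

Directed programs come from the correspondence with attribute grammars (Deransart and Małuszyński 1985). The head-linear construction is akin to left-linear semi-unification (Henglein 1990). Proposition 4.2(1) uses the lifting argument familiar from subsumption-based loop checks (Bol et al. 1991). The chain argument in Appendix A.2 follows the idea of deriving Rédei's theorem from Hilbert's basis theorem (Freyd 1968).

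The shortening argument in Lemma 5.1 is classical. Questions about congruences have been reduced to equivalence of deterministic pushdown automata before, by Sénizergues (1990) for controlled rewriting systems; see also Kanazawa and Kappé (2018). The encoding for Proposition 5.1(2,3) adapts those of Devienne et al. (1993) and Endrullis et al. (2009).

**Future Work.** It would be useful to know the complexity of matching for a single cycle with accumulators. A further problem is to compare the whole sets of answers of two programs, when the choice of clause depends on an input stream.

## Appendix A: Supplementary Materials and Full Proofs

### A.1 Results Used

Besides textbook closure properties of automata, we use the following facts.

**(F1)** For a finite alphabet $\Delta$, the monadic second-order (MSO) theory of the tree $\Delta^*$ with its successor functions is decidable (Rabin 1969).

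**(F2)** The binary relations that are MSO-definable in this tree are exactly the finite unions of relations $\{(zu,zv)\mid z\in W,\,u\in U,\,v\in V\}$ with $W,U,V$ regular (Blumensath 2001; see also Caucal 1996). By (F1), such a presentation can be found by enumeration.

**(F3)** The words obtainable from a finite set by finitely many prefix-rewriting rules $vz\to uz$ form an effectively regular language (Büchi 1964).

**(F4)** Equivalence of deterministic pushdown automata is decidable (Sénizergues 2001). For deterministic one-counter automata, with silent moves allowed, it is in NL (Böhm et al. 2013).

### A.2 Proof of Proposition 4.1

**Case 1.** The proof has three steps.

*Step 1: binary cycles.* Consider a derivation rooted on a cycle of binary clauses. Its nodes form a set $V\times\mathbb N$, where $V$ is the finite set of nodes of one round. The shift $(a,n)\mapsto(a,n+1)$ preserves initial pairs, labels, children and distances. It therefore maps $\approx_k$ into itself.

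Let $M_k\subseteq\mathbb Q[z]^V$ be the $\mathbb Q$-span of the vectors $z^ne_a-z^me_b$ with $(a,n)\approx_k(b,m)$. By the shift property, $M_k$ is a $\mathbb Q[z]$-submodule. It determines $\approx_k$, because a vector lies in $M_k$ exactly when its coefficients sum to zero on every class.

The module $\mathbb Q[z]^V$ is Noetherian, so the chain $M_1\subseteq M_2\subseteq\cdots$ stabilises. The union of the $\approx_k$ is $\approx$, so this derivation is local. Choose $k_0$ that works for all states of $D$ on binary cycles.

*Step 2: linear bodies.* Let $\approx^{w,n}$ be the closure computed from only the clause copies at addresses $wv$ with $|v|\le n$, and the equations between them. Call the nodes at $w$ *top* nodes, and the other nodes of this fragment *lower* nodes.

Suppose that the body at $w$ is linear and $n\ge1$. We claim that, on lower nodes, $\approx^{w,n}$ is the union of the relations $\approx^{wi,n-1}$.

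Start with the classes of that union. By linearity, the nodes of the body form a forest. Place each root $B_i^w$ in the class of $H^{wi}$. Then repeatedly take a placed constructor node $x$ whose children are not yet placed.

- If its class contains a constructor node $y$ whose children are placed, put each child of $x$ in the class of the corresponding child of $y$.
- Otherwise, give each child of $x$ a new class.

Every identification made is forced by decomposition. In particular, $x$ and $y$ have the same label, by consistency. Each body node is placed once, so no two existing classes are ever merged. Give the remaining top nodes singleton classes. The resulting equivalence contains the initial pairs of the fragment and is closed under decomposition. It is therefore $\approx^{w,n}$, which proves the claim.

*Step 3: a uniform bound.* The relations $\approx^{w,n}$ increase with $n$ and, up to isomorphism, depend only on the state of $w$. There are finitely many states, each with finitely many top nodes. Hence there is an $N\ge1$ such that, for all $w$ and $n$:

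- two top nodes related by $\approx^{w,n}$ are related by $\approx^{w,N}$;
- a top node related to some lower node by $\approx^{w,n}$ is related to some lower node by $\approx^{w,N}$.

Put $k=\max(k_0,2N)$. We show by induction on $n$ that every $\approx^{w,n}$ is contained in $\approx_k$. If $n\le N$, all nodes of the fragment are $k$-close. If the state of $w$ lies on a binary cycle, Step 1 applies.

Otherwise the body at $w$ is linear. By Step 2 and the choice of $N$, the relation $\approx^{w,n}$ is generated by $\approx^{w,N}$ and the relations $\approx^{wi,n-1}$. The induction hypothesis applies to these.

Finally, $\approx$ is the union of the relations $\approx^{\epsilon,n}$, so it equals $\approx_k$.

**Case 2.** Decompose each initial pair once. In every resulting pair, one side is a variable that is an input of a head or an output of a body atom. Draw an edge from this variable to the other side.

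By directedness, every node has at most one outgoing edge, and constructor nodes have none. A connected component of such a graph has at most one node without an outgoing edge, and hence at most one constructor node. No further decomposition adds a pair, so $\approx$ equals $\approx_1$. ∎

### A.3 Proof of Theorem 4.1

**Local derivations.** Give each node of the clause of each state its own letter. Encode the node $a$ at address $w$ by the word $wa$, over a finite alphabet $\Delta$. Nodes, labels, children and initial pairs are MSO-definable in $\Delta^*$.

A $k$-close pair has the form $(zx,zy)$ with $|x|,|y|\le k+1$. A set of $k$-close pairs is therefore encoded by finitely many sets of words, and MSO can quantify over such sets. MSO can also define the equivalence that such a set generates.

Call such a set *closed* if it contains:

- the initial pairs; and
- the pairs of corresponding children of all equally labelled, $k$-close constructor nodes that its generated equivalence relates.

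The equivalence generated by a closed set contains $\approx_k$. Also, the $k$-close pairs of $\approx_k$ form a closed set. So $\approx_k$ is generated by its $k$-close pairs, and it is MSO-definable as the intersection of the equivalences generated by closed sets.

Now $\approx_k$ equals $\approx$ iff it is closed under unrestricted decomposition. This is an MSO sentence. By (F1) and locality, we can find such a $k$ by trying $k=1,2,\dots$.

Next we define a representative for each class. Let $z$ be the longest common prefix of its members. We claim that the class has a member $zv$ with $|v|\le k+1$. This is clear for a singleton. Any other class has members that extend $z$ by different letters. They are joined by a chain of $k$-close pairs within the class, and some pair of this chain also extends $z$ by different letters. Both of its members have the required form.

Choose the member $zv$ with $v$ least in a fixed ordering of the words of length at most $k+1$. This choice is MSO-definable.

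Let $R$ relate each node to the constructor nodes of its class if there are any, and to the representative otherwise. By (F2), present $R$ by triples $(W_i,U_i,V_i)$ with each $V_i$ non-empty.

The automaton keeps the current node $x$ on its stack, above a bottom marker, starting with $H^\epsilon$. Each stack cell also records the states that deterministic automata for all $W_i$ and $W_iU_i$ reach on the prefix ending there. The automaton repeats the following steps.

1. Select the first $i$ with $x\in W_iU_i$.
2. Pop until the removed suffix is in $U_i$ and the remaining word is in $W_i$. The first test uses a finite automaton for the reversal of $U_i$.
3. Push a fixed word of $V_i$. The stack now holds a node $y$ with $x\mathrel{R}y$.
4. If $y$ is a constructor node, enter a symbol state with its label. After move $j$, replace $y$ by its $j$-th child and return to step 1. If $y$ is a variable, enter the unique variable state.

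All silent phases terminate. The annotated stack is determined by the node it holds, so variable configurations correspond one-to-one to the reachable classes without constructor nodes. The automaton thus generates a variant of $\mathrm{ans}(D)$.

**Head-linear derivations.** If the root head is not linear, replace it by a tuple of its distinct variables. The original answer is recovered by assembly. We may therefore assume that all heads are linear.

Let $(S_q)$ be the least family of languages such that:

- $\mathrm{sh}(H_q)\subseteq S_q$;
- if $H_q(u)$ and $B_{q,i}(v)$ are the same variable and $vz\in S_{q\cdot i}$, then $uz\in S_q$.

Writing the state as a first letter turns these conditions into a prefix-rewriting system. By (F3), each $S_q$ is effectively regular.

Induction on the generation of $S_q$ gives two facts. First, the positions occurring in $S_q$ are prefix-closed. Second, $S_q\subseteq\mathrm{sh}(\theta(H^w))$ for every solution $\theta$ and every address $w$ with state $q$.

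Conversely, fix a solution $\theta$. Let $w$ have state $q$, and let $s$ satisfy $S_q\subseteq\mathrm{sh}(s)$. By linearity, $s=\sigma(H^w)$ for some $\sigma$. Let $\sigma$ agree with $\theta$ on the other variables at $w$. We claim that $S_{q\cdot i}\subseteq\mathrm{sh}(\sigma(B_i^w))$.

A word of $S_{q\cdot i}$ lies in $\mathrm{sh}(\theta(B^w_i))$. So either it lies in $\mathrm{sh}(B^w_i)$, or it has the form $vz$, where $B^w_i(v)$ is a variable $X$ and $z\in\mathrm{sh}(\theta(X))$. If $X$ is not in the head, then $\sigma(X)=\theta(X)$. If $X$ is at position $u$ of the head, then $uz\in S_q$, so $z\in\mathrm{sh}(\sigma(X))$. This proves the claim.

Let $q_0$ be the root state. Applying the claim from the root downwards constructs a solution with root value $s$ whenever $S_{q_0}\subseteq\mathrm{sh}(s)$. By Lemma 3.1,

$$\mathrm{ans}(D)\preceq s\iff S_{q_0}\subseteq\mathrm{sh}(s).$$

The two facts above show that there is a linear term with shape $S_{q_0}$. It has the same instances as $\mathrm{ans}(D)$, so the two are variants. To generate it, run a deterministic finite automaton for $S_{q_0}$ and push every letter read. Different positions then give different variables. ∎

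### A.4 Proof of Proposition 4.2

(1) Unfold the clauses of the loop into one binary clause $C\leftarrow C'$. Up to renaming, one round of the loop is one resolution step with this clause. Let $\mu$ be the most general unifier in the detected round. The instantiated ancestor is $\mu(C)$ and the current goal is $\mu(C')$. Restricted loop detection gives $\mu(C')\preceq\mu(C)$.

Let $G\preceq\mu(C')$ be renamed apart from the clause. Then $G\preceq\mu(C)$, so $G$ and $C$ have a finite unifier that agrees with $\mu$ on the clause. Their most general unifier $\nu$ therefore exists and satisfies $\nu(C')\preceq\mu(C')$.

Thus the loop can be repeated forever, and every round ends in a generalisation of $\mu(C')$. A finite term has finitely many generalisations up to renaming. Running the loop therefore produces a goal $G$ and, some rounds later, a variant $G'$ of it.

Let $\bar X$ list the variables of $G$, and let $\bar Y$ list the corresponding variables of $G'$. Let $\bar s$ be the values that the intervening rounds give to $\bar X$, and let $H$ be the partial answer on reaching $G$. This block of rounds repeats up to renaming. So the decircularization $H\leftarrow a(\bar X)$, $a(\bar s)\leftarrow a(\bar Y)$ has, up to renaming, the partial answers that the original derivation has at the ends of blocks. By the proof of Lemma 3.1(2), their answers are variants.

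(2) A decircularization is directed, with all arguments as outputs. Its classes are therefore as described in Case 2 of Appendix A.2.

Keep the current node in the state, and the length $n$ of its address in the counter. Constructor nodes become symbol states. At a body variable $X_i$ or $Y_i$, increment the counter and move to $s_i$. Every other variable gets its own variable state.

This gives an infinite silent sequence only on reaching a cycle $Y_{i_0},\dots,Y_{i_{m-1}}$ with $s_{i_j}=Y_{i_{(j+1)\bmod m}}$. The class of $Y_{i_j}$ at depth $n$ is determined exactly by the cycle and the residue $(n-j)\bmod m$. At such a variable, we instead empty the counter while computing this residue. We then enter a variable state reserved for that cycle and residue. The automaton has polynomially many states. ∎

### A.5 Proof of Theorem 5.1

Compute $K$ and $\rho$ for $t$ by Lemma 5.2. Using disjoint alphabets, let $L$ consist of:

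- the words of $\mathrm{sh}(s)$; and
- the words $u\,p\,\gamma\,\dashv$, where $s(u)$ is the variable with state $p$ and stack $\gamma$, written top first, and $\dashv$ is an end marker.

A deterministic pushdown automaton recognises $L$. It simulates the automaton for $s$ along $u$. It then either checks the label, or checks the state and compares the stack with the remaining input.

For positions $x,y$ of $s$, we have $s/x=s/y$ iff

$$xv\in L\iff yv\in L\quad\text{for all words }v.$$

Condition (i) of Lemma 5.2 says that $K$ is disjoint from the complement of $L$. This is an emptiness problem for a pushdown automaton, and is decidable in polynomial time. Assume that (i) holds.

Take a transducer for $\rho$, and let $Z$ be the set of its accepting paths, viewed as words over its transitions. A deterministic finite automaton of polynomial size recognises $Z$. Let $g_1,g_2$ be the morphisms that send a transition to its two labels, so that $\rho=\{(g_1(z),g_2(z))\mid z\in Z\}$. For $j=1,2$, put

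$$L_j=\{z\#v\mid z\in Z,\ g_j(z)\,v\in L\}.$$

A deterministic pushdown automaton recognises $L_j$. While reading $z$, it checks membership in $Z$ in its finite control and feeds $g_j(z)$ to the automaton for $L$. After $\#$, it feeds that automaton the input itself.

Condition (ii) holds iff $L_1=L_2$, which is decidable by (F4).

If both term automata are counter automata, all these constructions take polynomial time. The automata for $L_1$ and $L_2$ are then one-counter automata, and (F4) gives the polynomial bound. ∎

### A.6 Proof of Proposition 5.1

(1) Consider first-order recursion schemes whose rules $F(\bar x)=e_F$ each begin with a terminal symbol. Equivalence of deterministic pushdown automata reduces to equality of the ground trees that such schemes generate (Courcelle 1983).

Give each call in $e_F$ a fresh variable. Write $\hat e$ for the expression $e$ with its outermost calls replaced by their variables. Take a clause with head $p_F(\bar x,\hat e_F)$ and, for each call $G(e_1,\dots,e_n)$ with variable $Y$, a body atom $p_G(\hat e_1,\dots,\hat e_n,Y)$.

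With the last argument as output, these clauses define a directed derivation. It is consistent, because only matching atoms are decomposed. In any solution, each output is the tree of its nonterminal applied to the inputs. This follows by induction on the depth to which the two are compared, since every $e_F$ begins with a terminal. Observing the output of the start symbol thus gives the tree of the scheme. Ground terms are variants exactly when they are equal.

(2, 3) A Fractran program is a finite list of positive fractions. It defines $F(n)$ as the product of $n$ with the first fraction that makes the product an integer, and it halts if there is none. Halting from a given $n$ is undecidable (Conway 1987). Halting from every $n\ge1$ is $\Pi^0_2$-complete (Endrullis et al. 2009, Theorem 2.2).

Let $d$ be a common multiple of the denominators, and let $1\le r\le d$. Either $F$ is undefined on all numbers $r+dk$ with $k\ge0$, or $F(r+dk)=b_r+a_rk$ for positive integers $a_r,b_r$.

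We build one binary clause, writing $\_^{\,j}$ for $j$ fresh variables.

- For each $r$ of the first kind, the head has an argument $[0,\_^{\,d-1}\mid U_r]$.
- For each $r$ of the second kind, it has arguments $[X_r,\_^{\,d-1}\mid U_r]$ and $[X_r,\_^{\,a_r-1}\mid V_r]$.

The body applies the same predicate to the variables $U_r,V_r$, in the corresponding places. The clause is universal and its body is linear. Each matching step shrinks the atom, so it is observationally productive. From the most general goal it forms a decircularization. Call its answer $m$.

Let $\Lambda=[Z_1,\dots,Z_N\mid T]$, where $N$ is at least $d$ and every $b_r$. Let $g$ be the goal that has the suffix of $\Lambda$ starting at $Z_r$ in the place of $U_r$, and the suffix starting at $Z_{b_r}$ in the place of $V_r$.

An instance of $g$ is an instance of $m$ exactly when $\Lambda$ becomes an infinite list $[z_1,z_2,\dots]$ such that

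$$z_n=z_{F(n)}\ \text{ if $F(n)$ is defined},\qquad z_n=0\ \text{ otherwise}.$$

These equations force $z_n=0$ if $F$ halts from $n$. They are satisfied by assigning $0$ to these $z_n$ and $1$ to all the others.

Take $N\ge n$ and replace $Z_n$ by $1$ in $g$. The resulting finite term has a common instance with $m$ iff $F$ does not halt from $n$. This proves (2).

Finally, the SLD-derivation from $g$ is infinite, since a sufficiently long finite list of zeros solves any finite set of its equations. By Lemma 3.1, its answer is the regular ground instance of $g$ with $\Lambda=[0,0,\dots]$ iff $F$ halts from every $n$. This proves (3). ∎
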